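# When Does the Deferred Life Annuity Determine the Lifetime Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value of the $r$-year deferred life annuity, known at every age, determines a lifetime distribution with unbounded support. The deferment $r$ and the force of interest are fixed and positive. Without regularity assumptions, it suffices that the value be at least a positive multiple of $x^{-2}$ at large ages $x$, and the exponent 2 cannot be increased. If the whole life annuity $\bar a_x$ is eventually monotone and the force of mortality is bounded away from zero outside each neighborhood of age 0, the distribution is determined exactly when $\int\bar a_x^2\,dx=\infty$. Thus a Weibull law is determined exactly when its shape is at most $3/2$. A Gompertz–Makeham law is not determined even among laws with increasing force of mortality.

**Keywords:** deferred life annuity; identifiability; force of mortality; equation with advanced argument.

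Let $X$ be the lifetime of an individual, $S(x)=P(X>x)$ its survival function, $\delta>0$ the force of interest and $r>0$ the deferment. We assume $S(0)=1$ and, except in de Moivre's model, $S(x)>0$ for all $x$. Introduce the commutation functions
$$D(x)=e^{-\delta x}S(x),\qquad N(x)=\int_x^\infty D(t)\,dt .$$
The continuous deferred annuity and the whole life annuity at age $x$ are
$$a(x)={}_{r|}\bar a_x=\frac{N(x+r)}{D(x)},\qquad m(x)=\bar a_x=\frac{N(x)}{D(x)}\le\frac1\delta. \tag{1}$$
We say that $S$ has force of mortality $\mu$ if $S(x)=\exp(-\int_0^x\mu)$.

The paper [1] estimates the deferred annuity nonparametrically and compares the true and estimated curves over the range of ages. This suggests the inverse question: how much of $S$ does such a curve contain? Formula (1) values the contract as described in words in [1]. The value 9.58 reported there for $r=5$, $\delta=0.09531$ exceeds the bound $a\le e^{-\delta r}/\delta\approx6.51$, so it comes from a different expression. All our results concern (1).

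**Definition 1.** A survival function is *determinate* if no other survival function has the same $a(x)$ for all $x\ge0$.

At $r=0$ every law is determinate, because
$$N(y)/N(x)=\exp\Big(-\int_x^y dt/m(t)\Big). \tag{2}$$
This is the classical inversion of life expectancy (see [2]). The shifted equation $S(x+d)=c\int_x^\infty S$ with constant $c$ is studied in [3].

The closest earlier work is de Bruijn's [4, 5] on the retarded equation $wf'(x)+f(x)-f(x-1)=0$ and related averaging equations (see also [6]). For regular coefficients such as $w=x^{-\alpha}$, his solutions converge when $\alpha\le1/2$ and are asymptotically periodic in a corrected time scale when $\alpha>1/2$. The square-integrability threshold and the phase variable used below are his ideas.

Our equation is advanced, so the issue is which global solutions exist and which of them give survival functions. Theorem 3 establishes the threshold for all positive solutions, bounded or not, assuming only monotonicity of the coefficient. Theorems 1 and 2 find the quite different sharp threshold for arbitrary laws. Theorem 4 finds a third threshold for increasing mortality. I have not found these results in the literature.

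## 1. Reduction to an Equation with Advanced Argument

Put
$$Lf(x)=m(x)f'(x)+f(x+r)-f(x).$$
Call a locally Lipschitz function $H$ *harmonic* if $LH=0$ almost everywhere. Since $N'=-D$, this is equivalent to
$$N(x)H(x)=N(y)H(y)+\int_x^yH(t+r)D(t)\,dt,\qquad x\le y. \tag{3}$$
Thus $H(x)$ is a weighted mean of values at later ages. Using (3) in steps of length $r$, a harmonic function on $[x_0,\infty)$ extends uniquely to $[0,\infty)$ with the same bounds. In particular, a harmonic function that is constant on a half-line is constant.

**Lemma 1.**

1) *If $\tilde S\ne S$ has the same curve $a$, then $H=\tilde N/N$ is positive, harmonic and nonconstant, and $\tilde S(x)=S(x)H(x+r)$.*

2) *Let $S$ have force $\mu$. Let $H$ be bounded, harmonic and nonconstant, with $H'(x+r)\le C\mu(x)$ for almost all $x\ge0$. Then, for small $\varepsilon>0$,*
$$\tilde S(x)=S(x)\big[1+\varepsilon\big(H(x+r)-H(r)\big)\big] \tag{4}$$
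*is a survival function different from $S$ with the same curve $a$.*

**Proof.** 1) Equality of the curves gives $\tilde D(x)=D(x)H(x+r)$. Integrating over $[x,y]$ gives (3). A constant $H$ would force $\tilde S=S$.

2) The function $G=1+\varepsilon(H-H(r))$ is harmonic, and $G\ge1/2$ for small $\varepsilon$. Hence $\tilde S'\le S\mu(\varepsilon C-1/2)\le0$. Letting $y\to\infty$ in (3) gives $\tilde N=NG$, so $\tilde N(x+r)/\tilde D(x)=a(x)$. ∎

**Lemma 2.** *Let $H$ be harmonic.*

1) *For $x\ge r$, the maximum and minimum of $H$ over $[0,x]$ are attained in $[x-r,x]$. Hence, if $\alpha<\beta$ are values of $H$, every sufficiently distant interval of length $r$ contains a point with $H\le\alpha$ and a point with $H\ge\beta$.*

2) *If $H$ is bounded and $H(x)=\sup_{[x,\infty)}H$ for some $x$, then $H$ is constant.*

**Proof.** Let $t$ be the last maximum point in $[0,x]$. If $t<x-r$, then (3) on $[t,x-r]$ represents $H(t)$ as a mean of strictly smaller values, which is impossible. The minimum is treated in the same way. In 2), let $y\to\infty$ in (3) to see that $H$ is constant on $[x+r,\infty)$. ∎

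We construct harmonic functions from a jump process, as was done for the pantograph equation in [7]. Suppose $m$ is locally Lipschitz on $[x_0,\infty)$. For a Poisson process $\Pi$ of rate 1 and $x\ge x_0$, let
$$Z_t=Z_t^x=x+\int_0^tm(Z_s)\,ds+r\Pi_t .$$
This Markov process has generator $L$. Let $T$ be its first jump time.

**Lemma 3.**

1) *For measurable $u\ge0$,*
$$E\int_0^\infty u(Z^x_t)\,dt\le\sum_{n\ge0}\ \sup_{[x+nr,\,x+(n+1)r]}u .$$

2) *A bounded measurable function with $H(x)=EH(Z_T^x)$ for all $x\ge x_0$ is harmonic.*

**Proof.** After entering $[y,y+r)$, the process leaves it forever no later than the next jump. The mean wait for that jump is 1, which proves 1). By (2), $Z_{T-}$ has density $D(y)/N(x)$ on $y>x$. So in 2) we have $N(x)H(x)=\int_x^\infty H(y+r)D(y)\,dy$, and (3) follows. ∎

Finally, for a positive continuous nonincreasing function $v$, define a *phase* $\varphi$ by $\varphi'=1/(r+v)$. Since $r\varphi'=1-v\varphi'$,
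$$\varphi(x+r)-\varphi(x)=1-v(x)\varphi'(x)+\zeta(x),\qquad 0\le\zeta(x)\le\frac{v(x)-v(x+r)}r. \tag{5}$$

## 2. Determinacy without Regularity Assumptions

Put $a_*(x)=\inf_{t\le x}a(t)$. It is positive because $a(t)\ge N(t+r)$. The next condition resembles Carleman's condition for Stieltjes continued fractions [8].

**Theorem 1.** *Any survival function with*
$$\int_0^\infty\sqrt{a_*(x)}\,dx=\infty$$
*is determinate. In particular, it suffices that $a(x)\ge cx^{-2}$ for large $x$ with some $c>0$, or that $\mu(x)\le(2/r)\log x+C$ for large $x$.*

**Proof.** Suppose $\tilde S\ne S$ has the same curve. The relation $a(x)D(x)=N(x+r)$ is linear in $S$, so we may replace $S$ by $(S+\tilde S)/2$. The nonconstant harmonic function $H=\tilde N/N$ then lies between 0 and 2.

Let $M^+(x)$ and $M^-(x)$ be its maximum and minimum over $[0,x]$, and put $O=M^+-M^-$. The function $O$ is bounded and nondecreasing, and $O(nr)\ge d>0$ for large $n$. Fix such an $n$.

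By Lemma 2, choose $z\in[(n-1)r,nr]$ with $H(z)=M^+(nr)$. Let $s$ be the first point of $[z,\infty)$ at which $H(s+r)\ge H(s)$. Before $s$ we have $mH'=H(x)-H(x+r)>0$. If there were no such point in $[z,z+r]$, we would get $H(z+r)>H(z)$, making $z$ itself such a point. Therefore
$$z\le s\le z+r,\qquad H(s+r)\ge H(s)\ge M^+(nr).$$
Choose $t\in[s,s+r]$ with $H(t)=M^-(s+r)\le M^-(nr)$.

Put $c^\pm=M^\pm((n+3)r)$. The harmonic functions $c^+-H$ and $H-c^-$ are nonnegative on $[0,s+2r]$. Apply (3) to the first on $[s,t]$ and to the second on $[t,s+r]$:
$$c^+-H(s)\ge d\,\frac{N(t)}{N(s)},\qquad H(t)-c^-\ge d\,\frac{N(s+r)}{N(t)} .$$
Adding these and using $N(s+r)/N(s)=a(s)/m(s)\ge\delta a(s)$, we obtain
$$O((n+3)r)-O(nr)\ge2d\sqrt{N(s+r)/N(s)}\ge2d\sqrt{\delta a_*((n+1)r)} .$$
The left side is summable over $n$, which contradicts the hypothesis.

For the last assertion, suppose $\mu(x)\le c\log x+C$ for large $x$. Then
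$$a(x)\ge\int_r^{r+1}e^{-(c\log(x+r+1)+C+\delta)t}\,dt\ge\frac{c_1x^{-cr}}{\log x} \tag{6}$$
for large $x$. When $cr=2$, the square root of this bound has a divergent integral. ∎

Both the exponent 2 and the constant $2/r$ are best possible.

**Theorem 2.** *For every $c>2/r$ there is an indeterminate law with a smooth positive force of mortality satisfying $\mu(x)\le c\log x$ for large $x$. Consequently, for every $\gamma>2$ there is an indeterminate law with $a(x)\ge x^{-\gamma}$ for large $x$.*

**Proof.** We arrange that the phase of $Z$ modulo 1 can be trapped forever in either of two disjoint arcs.

*Construction.* Take $c'\in(2/r,c)$ and $\eta\in(0,1/6)$ such that
$$p=c'r(1-\eta)(1/2-3\eta)>1 .$$
Put $b=1/2-2\eta$, $J=(-\eta,b)$ and $B=p/(c'r\eta)$. Choose $K>0$, and then $Q>1$, so that
$$e^{-(1-\eta)K}<\eta,\qquad BQ>e^{BK}. \tag{7}$$
Let $q$ be smooth with period $1/2$ and $1\le q\le Q$, equal to $Q$ on $[-\eta,0]$ and to 1 on $[\eta,b]$. For $x\ge2$ put $\ell(x)=c'\log x$, let $\varphi$ be a phase for $v=K/\ell$, and define
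$$m=\frac{q(\varphi)}\ell,\qquad \mu=\frac{1+m'}m-\delta=\frac{\ell}{q(\varphi)}+O(1).$$
For a large $x_0$ we have $\ell/(2Q)\le\mu\le c\log x$ on $[x_0,\infty)$. Keep $\mu$ there and extend it smoothly and positively to $[0,\infty)$. For the resulting law, $(mD)'=-D$ on $[x_0,\infty)$ and $mD\to0$. So $m$ is its whole life annuity on that half-line.

*Trapping.* Start $Z$ at a large $x$ with $\varphi(x)=j/2$, where $j$ is an integer. Put $\theta_t=\varphi(Z_t)-\Pi_t-j/2$. Between jumps, $\dot\theta=q(\theta)\varphi'(Z)/\ell(Z)$. By (5), a jump from $z$ changes $\theta$ by $-(K+o(1))/(r\ell(z))$.

Let $\mathcal A$ be the generator of $(Z,\theta)$. For $V(z,\theta)=\exp(\kappa r\ell(z)(\theta-\theta_*))$ with fixed $\kappa$ and $\theta_*$, these formulas and $\ell'=O(1/z)$ give
$$\mathcal AV/V=\kappa q(\theta)+e^{-\kappa K}-1+o(1),\qquad z\to\infty, \tag{8}$$
uniformly in $\theta\in\bar J$. Consider
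$$V_1=e^{(1-\eta)r\ell(z)(\theta-b)},\qquad V_2=e^{-Br\ell(z)(\theta+\eta)} .$$
For large $z$, (7) and (8) show that $\mathcal AV_1\le0$ on $[\eta,b]$ and $\mathcal AV_2\le0$ on $[-\eta,0]$. Also $V_1\le z^{-p}$ for $\theta\le\eta$, and $V_2\le z^{-p}$ for $\theta\ge0$. Hence $W=V_1+V_2$ satisfies
$$\mathcal AW\le Cz^{-p}\ \text{ on }\bar J,\qquad W\ge1\ \text{ outside }J,\qquad W(x,0)\le2x^{-p}.$$
Up to and including the exit time of $\theta$ from $J$, $W$ is bounded. Dynkin's formula and Lemma 3 give
$$P(\theta\text{ ever leaves }J)\le2x^{-p}+C\sum_{n\ge0}(x+nr)^{-p}\to0,\qquad x\to\infty .$$

*The second law.* Let $H(x)$ be the probability that $\varphi(Z^x_t)\in J+\mathbb Z$ for all large $t$. By the strong Markov property and Lemma 3, $H$ is harmonic. The sets $J+\mathbb Z$ and $J+\frac12+\mathbb Z$ are disjoint. So $H$ tends to 1 along the points with even $j$ and to 0 along those with odd $j$.

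Extend $H$ to $[0,\infty)$. Since $0\le H\le1$, we have $|H'(x+r)|\le1/m(x+r)\le C\mu(x)$. Lemma 1 now gives indeterminacy. The last assertion follows from (6) with $2<cr<\gamma$. ∎

## 3. Criterion for Monotone Annuities

To perturb a law we need some mortality at every age. We use the following condition.

**(P)** $S$ has a force of mortality with $\inf_{x\ge\eta}\mu(x)>0$ for every $\eta>0$.

**Theorem 3.** *Let $\bar a_x$ be monotone for large $x$.*

1) *If $\int_0^\infty\bar a_x^2\,dx=\infty$, then $S$ is determinate.*

2) *If $\int_0^\infty\bar a_x^2\,dx<\infty$ and (P) holds, then the survival functions with the same deferred annuity form an infinite-dimensional convex set.*

**Proof.** By (2),
$$a(x)=m(x)\exp\Big(-\int_x^{x+r}dt/m(t)\Big). \tag{9}$$
If $m$ is eventually nondecreasing, then $a$ is bounded away from zero, and Theorem 1 applies. So let $m$ be nonincreasing on $[x_0,\infty)$. Since $D$ is nonincreasing, $m(x)\le y-x+m(y)$ for $x<y$. Thus $m$ is Lipschitz on $[x_0,\infty)$, with $-1\le m'\le0$.

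*Part 1).* We use a relative entropy identity of the type in [9]. Put $\rho=1$ on $[x_0-r,x_0]$, and continue $\rho$ to the right by solving the adjoint equation
$$(m\rho)'(x)=\rho(x-r)-\rho(x).$$
The function $y=m(\rho-1)$ satisfies
$$y'+y/m=\rho(x-r)-1-m',\qquad y(x_0)=0 .$$
Induction over intervals of length $r$ gives $y\ge0$, that is, $\rho\ge1$.

For locally Lipschitz $G$ put
$$\mathcal E_G(x)=m(x)\rho(x)G(x)+\int_{x-r}^x\rho(t)G(t+r)\,dt .$$
Differentiation gives $\mathcal E_G'=\rho LG$. In particular, $\mathcal E_1\equiv m(x_0)+r$.

Suppose $S$ is indeterminate. Take $H>0$ from Lemma 1 and put $G=e^{-H}$. Then $0\le\mathcal E_G\le\mathcal E_1$. With $s=mH'=H(x)-H(x+r)$,
$$LG=e^{-H}(e^s-1-s)\ge e^{-H}\chi(|s|),\qquad \chi(u)=e^{-u}-1+u .$$
The function $\chi$ is nonnegative, increasing and convex on $[0,\infty)$. Since $\rho\ge1$,
$$\int_{x_0}^\infty e^{-H}\chi(m|H'|)\,dx\le m(x_0)+r. \tag{10}$$

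Let $\alpha<\beta$ be values of $H$ and let $I_n=[(n-1)r,nr]$. By Lemma 2, $\int_{I_n}|H'|\mathbf 1_{\{H<\beta\}}\ge\beta-\alpha$ for large $n$. By Jensen's inequality, the part of (10) over $I_n$ is at least
$$e^{-\beta}\,r\,\chi\big(m(nr)(\beta-\alpha)/r\big)\ge c\,m(nr)^2,$$
with $c>0$ independent of $n$. Hence $\sum m(nr)^2<\infty$, a contradiction.

*Part 2).* Now $m\downarrow0$. Let $\varphi$ be a phase for $v=m$. For a smooth function $g$ of period 1, put $f=g\circ\varphi$. By (5) and Taylor's formula,
$$|Lf(x)|\le C_g\big(m(x)^2+m(x)-m(x+r)\big).$$
Lemma 3 then yields
$$E\int_0^\infty|Lf(Z_t^x)|\,dt\le C_g\Big(\sum_{n\ge0}m(x+nr)^2+2m(x)\Big)\to0,\qquad x\to\infty .$$
By Dynkin's formula, the limit
$$H_g(x)=\lim_{t\to\infty}Ef(Z_t^x) \tag{11}$$
exists, and $H_g(x)-g(\varphi(x))\to0$ as $x\to\infty$. Conditioning on the first jump shows that $H_g$ is harmonic.

Since $m$ is nonincreasing, paths driven by the same $\Pi$ satisfy $|Z_t^x-Z_t^y|\le|x-y|$. Thus $H_g$ is Lipschitz on $[x_0,\infty)$, and so is its extension to $[0,\infty)$. The map $g\mapsto H_g$ is linear, $\min g\le H_g\le\max g$, and $H_g$ is constant only if $g$ is constant.

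By (P), the derivative condition of Lemma 1 holds outside any neighborhood of $x=0$. It remains to make $H_g$ decrease just to the right of $r$.

Put $w_g(x)=H_g(x)-H_g(x+r)$, so that $mH_g'=w_g$. Choose a nonconstant $g_0$ that attains its maximum at a limit point of $\varphi(jr)$ modulo 1. If $w_{g_0}(jr)=0$ for all $j\ge1$, then $H_{g_0}(r)=\lim_jH_{g_0}(jr)=\max g_0$. This contradicts Lemma 2. So there is a least $j\ge1$ with $w_{g_0}(jr)\ne0$.

Direct differentiation gives
$$(Nw_g)'(x)=-\frac{N(x)}{m(x+r)}\,w_g(x+r).$$
Therefore, if $w_g(ir)=0$ and $w_g$ has a strict sign just to the right of $(i+1)r$, it has the opposite sign just to the right of $ir$. Descending from $j$ to 1, we find that $w_{g_0}$ has a strict sign on some interval $(r,r+\eta)$. Replacing $g_0$ by $-g_0$ if necessary, we make that sign negative. Lemma 1 now applies to $H_{g_0}$.

It also applies to $H_{g_0+g}$ whenever $w_g(r)=\dots=w_g(jr)=0$. These $g$ form a subspace of finite codimension, so the perturbations (4) span an infinite-dimensional space. Convexity follows from the linearity of $a(x)D(x)=N(x+r)$. ∎

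The law in Theorem 2 satisfies (P) and has $\bar a_x\asymp1/\log x$. So in part 1) monotonicity cannot be replaced by comparability with a monotone function.

The criterion can be read from the deferred curve itself. If $m\downarrow0$, then (9) gives $r/m(x)\le-\log a(x)\le(r+1)/m(x+r)$ for large $x$. If $m$ is bounded away from zero, so is $a$. Hence, for eventually monotone $\bar a_x$ and under (P),
$$S\text{ is determinate}\iff\int_0^\infty\frac{dx}{1+\log^2a(x)}=\infty .$$

## 4. Increasing Force of Mortality

Let $\mu$ be nondecreasing on $[x_0,\infty)$. The formula
$$m(x)=\int_0^\infty\exp\Big(-\delta t-\int_x^{x+t}\mu\Big)dt \tag{12}$$
shows that $m$ is nonincreasing there, and that
$$\frac{1-e^{-\delta}}{\delta+\mu(x+1)}\le m(x)\le\frac1{\delta+\mu(x)} .$$
Under (P), such a law is therefore determinate exactly when $\int^\infty(\delta+\mu)^{-2}dx=\infty$. If the competing law must also have increasing mortality, the threshold moves from $\mu\asymp\sqrt x$ to $\mu\asymp x$.

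**Theorem 4.** *Let $\mu$ be nondecreasing on $[x_0,\infty)$.*

1) *If $\liminf_{x\to\infty}\mu(x)/x=0$, then no other law with an eventually nondecreasing force of mortality has the same deferred annuity.*

2) *Let (P) hold. On $[x_0,\infty)$, let $\mu\in C^1$, $\mu'\ge c>0$ and $|m''|\le u$, where $u$ is nonincreasing and integrable. Then the same deferred annuity belongs to an infinite-dimensional family of laws whose forces of mortality increase on $[x_0,\infty)$.*

**Proof.** 1) Suppose there is another such law, and put $h=\tilde S/S=H(\cdot+r)$. By Lemma 2 there are $0<\alpha<\beta$ such that every distant interval $[x,x+3r]$ contains points $s_1<s_2<s_3$ with
$$h(s_1)\ge\beta,\qquad h(s_2)\le\alpha,\qquad h(s_3)\ge\beta .$$
Put $d=\log(\beta/\alpha)/(3r)$. Since $(\log h)'=\mu-\tilde\mu$, there are $s\in(s_1,s_2)$ and $t\in(s_2,s_3)$ with $\mu(s)\le\tilde\mu(s)-d$ and $\mu(t)\ge\tilde\mu(t)+d$. Both forces are nondecreasing, so $\mu(x+3r)-\mu(x)\ge2d$ for all large $x$. This contradicts the hypothesis.

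2) Here $m=O(1/x)$, so the construction in Theorem 3 applies. Also $m\in C^2[x_0,\infty)$, because $m'=(\mu+\delta)m-1$. The derivative
$$Y_t=\partial_xZ_t^x=\exp\int_0^tm'(Z_s)\,ds$$
lies in $(0,1]$, and $\partial_xY_t=Y_t\int_0^tm''(Z_s)Y_s\,ds$. The function $f=g\circ\varphi$ has bounded first and second derivatives. By Lemma 3,
$$|\partial_x^2Ef(Z_t^x)|\le\|f''\|_\infty+\|f'\|_\infty\sum_{n\ge0}u(x_0+nr),$$
uniformly in $t$ and $x\ge x_0$. So the limit (11) has a bounded Lipschitz derivative on $[x_0,\infty)$.

The force of mortality of (4) is
$$\tilde\mu(x)=\mu(x)-\frac{\varepsilon H_g'(x+r)}{1+\varepsilon(H_g(x+r)-H_g(r))} .$$
The second term has Lipschitz constant $O(\varepsilon)$ on $[x_0,\infty)$. Thus $\tilde\mu$ increases there for small $\varepsilon$. ∎

## 5. Examples

**Weibull and Gompertz–Makeham laws.** We check the condition on $m''$ in Theorem 4. For smooth increasing $\mu$ in these families, differentiating (12) gives
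$$|m''(x)|\le\int_0^\infty\Big[(\mu(x+t)-\mu(x))^2+|\mu'(x+t)-\mu'(x)|\Big]e^{-\mu(x)t}\,dt .$$

For the Weibull law $\mu=cx^{k-1}$ with $k\ge2$ and $x\ge1$, the increments of $\mu$ and $\mu'$ are at most $Cx^{k-2}t(1+t)^k$ and $Cx^{k-3}t(1+t)^k$. Hence $m''=O(x^{-k-1})$, and Theorem 4 applies with any $x_0>0$.

For the Gompertz–Makeham law $\mu=A+Be^{\kappa x}$ with $A\ge0$ and $B,\kappa>0$, both increments are at most $C\mu(x)te^{\kappa t}$. Hence $m''=O(e^{-\kappa x})$, and Theorem 4 applies with $x_0=0$.

Table 1 collects the conclusions, which hold for all $r,\delta>0$.

**Table 1.** Does the deferred annuity determine the law?

| Law | Among all laws | Among laws with eventually nondecreasing $\mu$ |
|---|---|---|
| Eventually bounded $\mu$ (gamma, lognormal, Pareto, logistic) | yes | yes, if the law is in this class |
| Weibull, $k\le3/2$ | yes | yes, if $k\ge1$ |
| Weibull, $3/2<k<2$ | no | yes |
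| Weibull, $k\ge2$ | no | no |
| Gompertz–Makeham | no | no |

**De Moivre's model.** The simulations in [1] use $S(x)=1-x/\omega$ on $[0,\omega)$, with $\omega>r$. This law is also indeterminate.

Take a nonzero smooth function $h$ on $[\omega-r,\omega)$ with compact support in $(\omega-r,\omega)$. Extend it to the left, in steps of length $r$, by
$$h(x)=\frac1{N(x+r)}\int_{x+r}^\omega h(t)D(t)\,dt .$$
The extension vanishes near $\omega-r$ and is Lipschitz. Since $\mu\ge1/\omega$, the function $S(1+\varepsilon h)/(1+\varepsilon h(0))$ is a survival function for small $\varepsilon>0$, and it differs from $S$. By the definition of $h$, it has the same annuity for $x<\omega-r$. Both annuities vanish on $[\omega-r,\omega)$.

**Two deferment periods.** Any law with unbounded support is determined by its curves for two deferments $0<r<r'$. Indeed, Lemma 1 would give $H(x+r)=H(x+r')$ for a second law with both curves. Then $H$ is periodic on $[r,\infty)$ and attains its maximum there, so it is constant by Lemma 2.

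## Conclusion

A positive deferment can destroy the one-to-one correspondence between annuity values and survival functions. For arbitrary laws with unbounded support, the correspondence survives when $\mu(x)\le(2/r)\log x+C$ at large ages, and the constant is sharp. For eventually monotone $\bar a_x$, under (P), it survives exactly when $\bar a_x$ is not square integrable.

In the indeterminate cases, including the Gompertz–Makeham and de Moivre models, any consistent estimator of the deferred annuity has the same limit under infinitely many mortality laws. The theorems do not quantify how far apart these laws can be at ordinary human ages.
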